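# The Rank Differential Mechanism without Its Hypotheses: Global Convergence and Exact Limiting Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rank Differential Mechanism (RDM) of Zhuo et al. (2023) explains non-contrastive learning by a spectral filter between the online and target branches. Its main theorem states that one training step raises the effective rank. It assumes aligned eigenspaces, a low-pass filter, and either an optimal predictor or perfectly aligned positive pairs. We remove these assumptions and determine the outcome of the whole training process. For order-preserving filters under mild regularity conditions, every step size in $(0,1)$ and almost every initialization, bounded trajectories converge to leading eigenvectors of the augmentation graph. Eigenspace alignment, the low-pass property and predictor optimality all hold in the limit. For low-pass designs we obtain the limiting spectrum in closed form, a linear rate, and a finite-time rank guarantee on an explicit basin. We also give a necessary and sufficient condition for a filter to avoid collapse on all graphs, and it is not the low-pass condition. Finally, we find the largest attainable effective rank and extend the convergence result to linear encoders on anisotropic data.

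## 1 Introduction

Non-contrastive methods such as BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) train an online branch to match a detached target branch. They use no negative samples, yet their features stay high-dimensional. Zhuo et al. (2023) explain this by modeling the asymmetry between the branches as a spectral filter. Their Theorem 4, which we call the *RDM theorem*, shows that one step in feature space increases the effective rank of the online output under three assumptions:

1. The online, target and positive-pair correlation matrices share their ordered eigenvectors (their Hypothesis 1).
2. The online filter is low-pass (their Hypothesis 2).
3. The predictor is optimal, or positive pairs are perfectly aligned. These conditions are stated approximately and used in the proof as equalities.

The theorem does not show that training reaches or preserves these conditions, so it cannot be iterated. It also leaves the size of the gain and the final rank undetermined. This leads to the following question:

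> *Given only the filter and the data, what rank does training reach?*

We answer it in the same unconstrained feature model. Our contributions are as follows.

- **Rank control without alignment.** We bound every singular value after one step from both sides. This gives a quantitative rank gain with an explicit tolerance for imperfect positive pairs (Theorem 1).
- **Global convergence.** Our main result, Theorem 2, uses none of the three assumptions and allows non-monotone filters and filters that blow up at zero. Both hypotheses of RDM become conclusions (Corollary 1). Theorem 3 adds a finite-time bound.
- **Sharp design rules.** Among filters that keep training bounded, collapse is avoided on all graphs exactly when the target gain is unbounded at zero. Target whitening attains the largest possible limiting effective rank (Corollary 2). Theorem 4 carries the convergence result over to linear encoders.

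## 2 Related Work

**Fixed Spectral Predictors.** Tian et al. (2021) introduce DirectPred and study linear networks on isotropic data. Wang et al. (2021) prove convergence for power predictors, including DirectCopy, from a multiple of the identity under a structured augmentation model. Liu et al. (2022) and Halvagal et al. (2023) interpret predictors as implicit decorrelation or variance penalties, and the potential behind our Theorem 4 follows this idea. Weng et al. (2022) view whitening losses as regression onto whitened targets. We treat a whole class of filters on general data from almost every start.

**Learned Predictors.** Tang et al. (2023) find a monotone trace objective for self-predictive learning. Dai et al. (2026) show that exact alternating updates of linear BYOL perform power iteration. Arbel et al. (2026) analyze continuous-time training with a ridge-optimal predictor and distinct canonical correlations. They prove convergence, classify the stable equilibria, which include collapsed ones, and design an objective without stable collapse. De Melo Costa et al. (2026) count the unstable modes at the collapsed state. These works concern different updates, and their results neither contain ours nor follow from them.

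**Principal Subspace Algorithms.** The closest convergence result is due to Lipshutz & Lipshutz (2026). They prove convergence from almost every start for a Hebbian network whose reduced dynamics is the continuous-time version of our whitening case, assuming a positive definite matrix with an eigengap. Our update is also related to the generalized power method (Journée et al., 2010). We borrow the descent argument of difference-of-convex programming (Pham Dinh & Le Thi, 1997) and the stable manifold argument of Lee et al. (2016). The latter fails at collapsed states when the filter is singular, and there we use a volume argument.

## 3 Rank Can Be Controlled without Eigenspace Alignment

**Problem Setup.** There are $n$ augmented samples with marginal probabilities $\pi_x>0$. A positive pair $(x,x^+)\sim\mathcal P$ consists of two independent augmentations of one natural example. Following HaoChen et al. (2021), the augmentation graph is the matrix $A_{xy}=\mathcal P(x,y)/\sqrt{\pi_x\pi_y}$. It is symmetric with $0\preceq A\preceq I$, and its eigenvalues are $\mu_1\ge\dots\ge\mu_n$. The feature dimension is $k<n$, and we assume $\mu_k>0$ throughout. The matrix $A$ may be singular and may have repeated eigenvalues.

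Let $P,Z\in\mathbb R^{n\times k}$ have rows $\sqrt{\pi_x}\,p_x^\top$ and $\sqrt{\pi_x}\,z_x^\top$, where $p_x,z_x$ are the online and target outputs. The three correlation matrices are
$$C_p=P^\top P,\qquad C_z=Z^\top Z,\qquad C_+=Z^\top AZ.$$
For a nonzero vector $a\ge0$, let $H(a)$ be the Shannon entropy of $a/\sum_i a_i$. The effective rank $\operatorname{erank}(C)$ is $e^{H(\lambda)}$, where $\lambda$ is the spectrum of $C$.

**Spectral Filters.** Let $P=U\Sigma V^\top$ have singular values $\sigma_1\ge\dots\ge\sigma_k$. A target filter $h$ defines
$$Z(P)=U\,s(\Sigma)\,V^\top,\qquad s(\sigma)=\sigma h(\sigma).$$
Equivalently, $p_x=Wz_x$ for the online predictor $W=Vh(\Sigma)^{-1}V^\top$. We write $s_i=s(\sigma_i)$ and $h(0)=\lim_{\sigma\downarrow0}h(\sigma)$.

**Definition 1.** A $C^1$ filter $h:(0,\infty)\to(0,\infty)$ is *admissible* if:

- (F1) $s$ is nondecreasing, so the filter preserves the order of the spectrum;
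- (F2) either $h(0)=\infty$, or $0<h(0)<\infty$ and $s$ is $C^1$ on $[0,\infty)$;
- (F3) $h$ takes each value finitely often on each bounded interval.

It is *confining* if $h(\sigma)\le1$ for all large $\sigma$. It is a *low-pass design* if $h$ is strictly decreasing.

The target filters $\sigma^{-\gamma}$ with $0<\gamma\le1$ used by Zhuo et al. are admissible, confining and low-pass. So are their online filters $g(\sigma)=\sigma$, $\log(1+\sigma)$ and $\log(1+\sigma^2)$, for which $s$ is the inverse of $\sigma\mapsto\sigma g(\sigma)$.

**Training.** A gradient step of size $\alpha\in(0,1)$ on $\frac12\mathbb E\|p_x-\operatorname{sg}(z_{x^+})\|^2$ in $L^2(\pi)$ gives $p'_x=(1-\alpha)p_x+\alpha\,\mathbb E[z_{x^+}\mid x]$. Recomputing the target after each step yields
$$P_{t+1}=T(P_t),\qquad T(P)=(1-\alpha)P+\alpha AZ(P).\tag{1}$$
The proof of the RDM theorem uses the *sampled* step $p'=(1-\alpha)p_x+\alpha z_{x^+}$ and averages $p'p'^\top$ over the pair. Theorem 1 covers both steps. The later results concern the exact gradient.

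For $P$ of full rank, let $\rho=\lambda_{\min}(U^\top AU)$. This is the largest number such that $C_+\succeq\rho\,C_z$.

**Theorem 1.** *Let $h$ be an admissible low-pass design and let $P$ have full rank. After either step, let $C_p'$ be the online correlation matrix, with eigenvalues $\sigma_1'^2\ge\dots\ge\sigma_k'^2$. Then*
$$(1-\alpha)\sigma_i+\alpha\rho s_i\ \le\ \sigma_i'\ \le\ b_i:=(1-\alpha)\sigma_i+\alpha s_i.\tag{2}$$
*Consequently, with $\omega=\alpha^2\sum_is_i^2/\sum_ib_i^2$,*
$$\log\operatorname{erank}(C_p')\ge\rho^2\big[(1-\omega)\log\operatorname{erank}(C_p)+\omega\log\operatorname{erank}(C_z)\big].\tag{3}$$

The case $\rho=1$ is the perfect-alignment case of the RDM theorem. There, each step closes at least a fraction $\omega$ of the logarithmic rank difference. For $\rho<1$, the matrix $C_+$ need not commute with the other two.

To iterate, we must control $\rho$. Let $U_\perp$ be an orthonormal basis of the orthogonal complement of the columns of $P$, and put $A_\perp=U_\perp^\top AU_\perp$. Then $\eta(P)=\lambda_{\max}(A_\perp)$ is the largest positive-pair correlation among features orthogonal to the current ones.

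**Lemma 1.** *For any admissible $h$, the map $T$ preserves full rank, and no ordered eigenvalue of $A_\perp$ increases under $T$. Moreover, $\rho+\eta\ge\mu_k$ and $\sigma_k(T(P))\ge\alpha\rho s_k$.*

## 4 The Rank Differential Mechanism along the Whole Trajectory

### 4.1 Training Converges to the Leading Eigenvectors

**Theorem 2 (main result).** *Let $h$ be admissible and $0<\alpha<1$. If $h$ is confining, every trajectory of (1) is bounded. Outside a Lebesgue-null set of initializations, every bounded trajectory has the following properties.*

**(a)** *There are $0\le m\le k$ and $\sigma_1^*\ge\dots\ge\sigma_m^*>0$ such that $\operatorname{dist}(P_t,\mathcal O)\to0$, where*
$$\mathcal O=\Big\{\sum_{i\le m}\sigma_i^*u_iv_i^\top:\ (u_i),(v_i)\text{ orthonormal},\ Au_i=\mu_iu_i\Big\}.$$
*For $i\le m$, we have $\mu_ih(\sigma_i^*)=1$ and $h'(\sigma_i^*)\le0$. If $m<k$, then $\mu_{m+1}h(0)\le1$.*

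**(b)** *For a low-pass design,*
$$m=\#\{i\le k:\mu_ih(0)>1\},\qquad \sigma_i^*=h^{-1}(1/\mu_i).$$

**(c)** *Suppose that $m=k$, that $\mu_k>\mu_{k+1}$, and that $\kappa:=\min_{\sigma\in[\sigma_k^*,\sigma_1^*]}(-\sigma h'(\sigma)/h(\sigma))$ is positive. Then $P_t$ converges to a point $P_\infty\in\mathcal O$, and*
$$\limsup_{t\to\infty}\|P_t-P_\infty\|^{1/t}\le1-\alpha\min\{\kappa,\ 1-\mu_{k+1}/\mu_k\}.$$

For example, $h(\sigma)=\sigma^{-\gamma}$ has $\kappa=\gamma$, and from almost every start
$$\operatorname{erank}(C_{p,t})\longrightarrow\operatorname{erank}\operatorname{diag}\big(\mu_1^{2/\gamma},\dots,\mu_k^{2/\gamma}\big).$$
In the opposite case $h'>0$, part (a) forces $m=0$. Almost every trajectory then tends to zero or is unbounded, consistent with the failure of high-pass online filters reported by Zhuo et al.

### 4.2 Both Hypotheses Are Consequences of Training

Write $\lambda_i^p,\lambda_i^z,\lambda_i^+$ for the descending eigenvalues of $C_p,C_z,C_+$.

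**Corollary 1.** *In Theorem 2(a), let $m\ge1$. At every point of $\mathcal O$, and hence asymptotically along the trajectory, the matrices $C_p,C_z,C_+$ have a common ordered eigenbasis, and*
$$\sqrt{\lambda_i^p/\lambda_i^z}=\lambda_i^+/\lambda_i^z=\mu_i\qquad(i\le m).$$
*Furthermore, $\operatorname{erank}(C_z)\ge\operatorname{erank}(C_p)$, with strict inequality exactly when $\mu_1>\mu_m$.*

The common eigenbasis is Hypothesis 1. The online gains $\mu_i$ are nonincreasing in $i$, which is Hypothesis 2 on the surviving spectrum, even when $h$ is not monotone. These gains also equal those of the optimal predictor, $\lambda_i^+/\lambda_i^z$.

### 4.3 Rank Is Recovered in Finite Time

By Lemma 1, the region $\{\eta<\mu_k\}$ is invariant under training. Inside it there are no exceptional initializations, and the time needed is explicit. Put $\Delta=\mu_k-\mu_{k+1}$.

**Theorem 3.** *Let $h$ be an admissible low-pass design with $h(1)=1$ and $h(\sigma)\ge\sigma^{-\gamma}$ on $(0,1]$, where $0<\gamma\le1$. Let $P_0$ have full rank, with $\sigma_1(P_0)\le1$ and $d:=\mu_k-\eta(P_0)>0$. Set $L=1+\log(1/\sigma_k(P_0))+\gamma^{-1}\log(1/d)$. For $0<\varepsilon<1$ and all*
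$$t\ge\Big\lceil\frac2{\alpha\Delta}\log\frac\Delta d\Big\rceil+\Big\lceil\frac4{\alpha\Delta^2}\log\frac{4k}{\gamma\varepsilon\mu_k}\Big\rceil+\Big\lceil\frac1{\alpha\gamma}\log\frac{2L}\varepsilon\Big\rceil,\tag{4}$$
*we have $e^{-\varepsilon}\mu_k^{1/\gamma}\le\sigma_k(P_t)\le\sigma_1(P_t)\le1$ and*
$$\operatorname{erank}(C_{p,t})\ge k\exp\Big(-\tfrac12\big(\gamma^{-1}\log(1/\mu_k)+\varepsilon\big)^2\Big).$$
*If $P_0$ is a standard Gaussian matrix rescaled to $\sigma_1=1$, then with probability at least $1-2\xi$,*
$$d\ge c\Delta-(\mu_1-\mu_k)\quad\text{and}\quad\sigma_k(P_0)^2\ge c,\qquad\text{where }c=\xi^3/(nk^4).$$

For power filters, the lower bound on $\sigma_k$ matches its true limit up to the factor $e^{-\varepsilon}$. The smallest initial singular value enters (4) only through a double logarithm. On a graph with $k$ connected components, a random start reaches effective rank $ke^{-\varepsilon^2/2}$ in a number of steps logarithmic in $n$. The time remains logarithmic for weakly linked clusters with $\mu_1-\mu_k\le c\Delta/2$.

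## 5 Consequences for Asymmetric Designs

### 5.1 The Gain at Zero Decides Collapse

**Corollary 2.** *Let $k\ge2$, and let $h$ be admissible and confining.*

1. *The limit has rank $k$ for almost every start on every graph with $\mu_k>0$ if and only if $h(0)=\infty$.*
2. *Every nonzero limit in Theorem 2 satisfies $\operatorname{erank}(C_p)\le\operatorname{erank}\operatorname{diag}(\mu_1^2,\dots,\mu_k^2)$. Whitening, $h(\sigma)=1/\sigma$, attains this bound.*

A globally low-pass filter is therefore neither necessary nor sufficient to avoid collapse. Part 2 also shows that the conclusion of the RDM theorem cannot hold unconditionally. If $\mu_1>\mu_k$ and $h(0)=\infty$, almost every start with effective rank close enough to $k$ must lose some of it.

Theorem 2(b) gives the following limits.

| Design | Online singular values | Target singular values |
|---|---|---|
| target $\sigma^{-\gamma}$ | $\mu_i^{1/\gamma}$ | $\mu_i^{1/\gamma-1}$ |
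| online $\sigma$ | $\mu_i^2$ | $\mu_i$ |
| online $\log(1+\sigma)$ | $\mu_i(e^{\mu_i}-1)$ | $e^{\mu_i}-1$ |
| online $\log(1+\sigma^2)$ | $\mu_i\sqrt{e^{\mu_i}-1}$ | $\sqrt{e^{\mu_i}-1}$ |
| target $1/(\epsilon+\sigma)$ | $(\mu_i-\epsilon)_+$ | $(1-\epsilon/\mu_i)_+$ |

### 5.2 The Same Limits Hold for Linear Encoders

Now let $x\in\mathbb R^n$ have any distribution with finite second moment $K=\mathbb E\,xx^\top\succ0$, and let $f(x)=\Theta^\top x$. Put
$$A=K^{-1/2}\,\mathbb E[x(x^+)^\top]\,K^{-1/2},\qquad P=K^{1/2}\Theta,\qquad C=\mathbb E\,ff^\top=P^\top P.$$
Again $0\preceq A\preceq I$, and $A$ need not commute with $K$. We place a detached filter on each branch:
$$\mathcal L(\Theta)=\tfrac12\,\mathbb E\big\|\operatorname{sg}\big(a(C^{1/2})\big)f(x)-\operatorname{sg}\big(b(C^{1/2})f(x^+)\big)\big\|^2.$$

**Theorem 4.** *Let $a,b$ be positive and $C^1$ on $[0,\infty)$. Suppose that $h=b/a$ satisfies (F3) and $\limsup_{\sigma\to\infty}h(\sigma)<1$, and that the positive eigenvalues of $A$ are simple. Then for almost every $\Theta_0$, the gradient flow of $\mathcal L$ is bounded and $P(t)$ satisfies conclusions (a) and (b) of Theorem 2.*

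For instance, take $b=1$. DirectPred with a constant offset, $a=\epsilon+\sigma$, gives encoder singular values $(\mu_i-\epsilon)_+$. The analogous DirectCopy filter, $a=\epsilon+\sigma^2$, gives $\sqrt{(\mu_i-\epsilon)_+}$.

## 6 Conclusion

We have replaced the conditional one-step RDM theorem by a global description of training. The graph determines the learned directions, the equation $\mu_ih(\sigma_i^*)=1$ determines their scales, and for low-pass designs $h(0)$ determines how many survive. Like the RDM theorem, our results use the squared loss and do not model per-sample normalization or softmax outputs. The multi-step results use population gradients. A finite-time bound from random starts on arbitrary graphs remains open.

## A Omitted Proofs

Matrix inner products are Frobenius inner products.

### A.1 Proof of Theorem 1

The next lemma is Theorem 3 of Zhuo et al. We include a short proof.

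**Lemma 2.** *Let $a_1\ge\dots\ge a_k>0$ and $c_1\ge\dots\ge c_k\ge0$, with $c_1>0$. Then $H((c_ia_i)_i)\le H(a)$, with equality exactly when $c$ is constant.*

*Proof.* Let $q,q'$ be the normalizations of $a$ and $(c_ia_i)_i$. Then
$$H(q')\le-\sum_i q_i'\log q_i\le-\sum_i q_i\log q_i.$$
The first step is Gibbs' inequality, which is strict unless $q'=q$. The second is Chebyshev's association inequality under $q$, since $c_i$ is nonincreasing and $-\log q_i$ is nondecreasing. ∎

*Proof of Theorem 1.* Write $p'=(1-\alpha)p_x+\alpha y$, where $y$ is $z_{x^+}$ or $\mathbb E[z_{x^+}\mid x]$. Norms of scalar random variables are $L^2$ norms. In both cases,
$$\|v^\top y\|\le\|v^\top z_x\|,\qquad \mathbb E[(v^\top y)(v^\top z_x)]=v^\top C_+v\ge\rho\|v^\top z_x\|^2.$$
Let $v_1,\dots,v_k$ be the columns of $V$. For a unit vector $v\in\operatorname{span}(v_i,\dots,v_k)$, the triangle inequality and (F1) give $\|v^\top p'\|\le b_i$.

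For a unit vector $v=\sum_{j\le i}c_jv_j$, the inequalities $h(\sigma_j)\le h(\sigma_i)$ give
$$\mathbb E[(v^\top p_x)(v^\top z_x)]=\sum_{j\le i}\frac{c_j^2s_j^2}{h(\sigma_j)}\ge\frac{\|v^\top z_x\|^2}{h(\sigma_i)}.$$
By Cauchy–Schwarz and $\|v^\top z_x\|\ge s_i$,
$$\|v^\top p'\|\ge\Big(\frac{1-\alpha}{h(\sigma_i)}+\alpha\rho\Big)\|v^\top z_x\|\ge(1-\alpha)\sigma_i+\alpha\rho s_i.$$
The Courant–Fischer theorem now gives (2).

Next, $b_i^2=(1-\alpha)^2\sigma_i^2+2\alpha(1-\alpha)\sigma_is_i+\alpha^2s_i^2$. Lemma 2 with $c_i=1/h(\sigma_i)$ gives $H(\sigma s)\ge H(\sigma^2)$. Concavity of entropy then yields
$$H(b^2)\ge(1-\omega)H(\sigma^2)+\omega H(s^2).$$
By (2), $\rho b_i\le\sigma_i'\le b_i$. The normalization of $\sigma'^2$ is therefore a mixture that gives weight $\rho^2$ to the normalization of $b^2$. Concavity and nonnegativity of entropy give $H(\sigma'^2)\ge\rho^2H(b^2)$, which proves (3). ∎

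### A.2 Proof of Lemma 1

Put $B=U^\top AU$, $G=U_\perp^\top AU$ and $R=B+\frac{1-\alpha}{\alpha}h(\Sigma)^{-1}\succ0$. Then
$$T(P)=\alpha\,(UR+U_\perp G)\,s(\Sigma)V^\top.$$
Hence $\sigma_k(T(P))\ge\alpha\lambda_{\min}(R)s_k$, which is positive and at least $\alpha\rho s_k$.

The orthogonal complement of the columns of $T(P)$ consists of the vectors $y=U_\perp w-Ur$, where $w\in\mathbb R^{n-k}$ and $r=R^{-1}G^\top w$. We have $\|y\|\ge\|w\|$. Since $B\preceq R$,
$$0\le y^\top Ay=w^\top A_\perp w-2r^\top Rr+r^\top Br\le w^\top(A_\perp-GR^{-1}G^\top)w.$$
Courant–Fischer gives, for every $j$,
$$\lambda_j\big(A_\perp(T(P))\big)\le\lambda_j(A_\perp-GR^{-1}G^\top)\le\lambda_j(A_\perp).\tag{5}$$

Finally, choose a unit vector $u\in\operatorname{col}P$ with $u^\top Au=\rho$. The space $\mathbb Ru\oplus(\operatorname{col}P)^\perp$ has dimension $n-k+1$. It therefore contains a unit vector $cu+w$, with $w\perp\operatorname{col}P$, whose Rayleigh quotient is at least $\mu_k$. Thus
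$$\sqrt{\mu_k}\le\|A^{1/2}(cu+w)\|\le|c|\sqrt\rho+\|w\|\sqrt\eta\le\sqrt{\rho+\eta}.\qquad∎$$

### A.3 Proof of Theorem 2

We use the center-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Suppose a $C^1$ local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one. Then the points whose forward iterates all stay in a small ball around the fixed point lie in a $C^1$ submanifold of positive codimension.

Our fixed points are not isolated, so we first factor out symmetries.

**Lemma 3.** *Let a compact Lie group act orthogonally on a Euclidean space. Let $T$ be equivariant and $C^1$ near an orbit $\mathcal O$ of fixed points, with $DT(P_*)$ invertible at some $P_*\in\mathcal O$.*

1. *If $DT(P_*)$ has an eigenvalue of modulus greater than one, then for small $\delta$, the points whose iterates all stay within $\delta$ of $\mathcal O$ form a null set.*
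2. *Suppose that $DT(P_*)$ has spectral radius $r<1$ on the quotient by the tangent space of $\mathcal O$. Then every trajectory approaching $\mathcal O$ converges to a point, with error $O(\bar r^{\,t})$ for every $\bar r\in(r,1)$.*

*Proof.* Let $N$ be the normal space at $P_*$, and let $\mathfrak m$ be a complement of the stabilizer's Lie algebra. The map $(\zeta,y)\mapsto\exp(\zeta)(P_*+y)$ is a chart from a neighborhood of zero in $\mathfrak m\times N$. For small $y$, the tubular neighborhood theorem gives $\operatorname{dist}(P_*+y,\mathcal O)=\|y\|$.

Let $\tilde T(y)$ be the $N$-coordinate of $T(P_*+y)$. Since $DT(P_*)$ is the identity on the tangent space, $D\tilde T(0)$ is the induced map on the quotient. As long as the iterates remain near $\mathcal O$, equivariance places $T^t(P_*+y)$ in the group orbit of $P_*+\tilde T^ty$. Its distance from $\mathcal O$ is then $\|\tilde T^ty\|$.

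In case 1, the center-stable manifold theorem for $\tilde T$ confines the $y$-coordinate of every trapped point to a null subset of $N$. By Fubini's theorem, the trapped set is null in the chart. Finitely many translates of the chart cover a neighborhood of $\mathcal O$.

In case 2, $\tilde T$ is locally a contraction with factor $\bar r$ in a suitable norm, so $\operatorname{dist}(P_t,\mathcal O)=O(\bar r^{\,t})$. Since $\|T(P)-P\|=O(\operatorname{dist}(P,\mathcal O))$, summing the increments proves the claim. ∎

We apply the lemma to the group of maps $P\mapsto Q_1PQ_2$, where $Q_1,Q_2$ are orthogonal and $Q_1A=AQ_1$. Let $\mathcal D$ be the set of full-rank matrices if $h(0)=\infty$, and all of $\mathbb R^{n\times k}$ otherwise. The map $T$ is equivariant, and $T(\mathcal D)\subset\mathcal D$ by Lemma 1.

If $h$ is confining, then $s(M)\le M$ for all large $M$. By (F1), the ball $\{\sigma_1\le M\}$ is then invariant. This proves the boundedness claim.

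**Step 1: $T$ is an injective local diffeomorphism on $\mathcal D$.** Let $\Psi(P)=\sum_i\int_0^{\sigma_i}s$. By (F1) and von Neumann's trace inequality,
$$\Psi(Q)-\Psi(P)\ge\sum_is_i\,(\sigma_i(Q)-\sigma_i)\ge\langle Z(P),Q-P\rangle.\tag{6}$$
Hence $Y=Z(P)-Z(Q)$ satisfies $\langle Y,P-Q\rangle\ge0$. If $T(P)=T(Q)$, then $(1-\alpha)\langle Y,P-Q\rangle+\alpha\langle Y,AY\rangle=0$. This forces $AY=0$, and then $P=Q$.

To differentiate $Z$, we use the Daleckii–Krein theorem (Bhatia, 1997, Theorem V.3.3). A $C^1$ scalar function induces a $C^1$ map on symmetric matrices, whose derivative in an eigenbasis is entrywise multiplication by first divided differences. The odd extension of $s$ maps $\left(\begin{smallmatrix}0&P\\P^\top&0\end{smallmatrix}\right)$ to $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. If $h(0)=\infty$, we first modify $s$ near zero, which does not change $Z$ near a given full-rank matrix.

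It follows that $Z$ is $C^1$ on $\mathcal D$. In full singular bases $u_1,\dots,u_n$ and $v_1,\dots,v_k$, the operator $DZ$ has the orthogonal eigenvectors and eigenvalues
$$u_iv_i^\top:\ s'(\sigma_i);\qquad u_iv_j^\top\pm u_jv_i^\top\ (i<j\le k):\ \frac{s_i\mp s_j}{\sigma_i\mp\sigma_j};\qquad u_jv_i^\top\ (j>k):\ h(\sigma_i).\tag{7}$$
A quotient with zero denominator means $s'(\sigma_i)$.

By (F1), $DZ\succeq0$. The operator $J:X\mapsto A\,DZ[X]$ is thus a product of two positive semidefinite operators and has nonnegative real spectrum. All eigenvalues of $DT=(1-\alpha)I+\alpha J$ are therefore at least $1-\alpha$. In particular, preimages of null sets under $T$ are null.

**Step 2: every bounded trajectory approaches one orbit.** Let $A^\dagger$ be the pseudoinverse, and put
$$\mathcal E(P)=\tfrac12\langle P,A^\dagger P\rangle-\Psi(P).$$
The component of $P_t$ in $\ker A$ is $N_t=(1-\alpha)^tN_0$. Let $X_t=P_{t+1}-P_t$ and $Z_t=Z(P_t)$. The component of $Z_t$ in the range of $A$ is $A^\dagger(P_t+X_t/\alpha)$, so
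$$\langle Z_t,X_t\rangle=\langle A^\dagger P_t,X_t\rangle+\alpha^{-1}\langle X_t,A^\dagger X_t\rangle-\alpha\langle Z_t,N_t\rangle.$$
Together with (6), this gives
$$\mathcal E(P_{t+1})-\mathcal E(P_t)\le-\big(\tfrac1\alpha-\tfrac12\big)\langle X_t,A^\dagger X_t\rangle+\alpha\langle Z_t,N_t\rangle.$$
Along a bounded trajectory, $\mathcal E(P_t)$ and $Z_t$ are bounded, so the last term is absolutely summable. Hence the range component of $X_t$ tends to zero. So does its kernel component $-\alpha N_t$. Thus $X_t=\alpha(AZ_t-P_t)\to0$.

Passing to convergent singular value decompositions, we see that every limit point has the form
$$P_*=\sum_{i\le m}\sigma_iu_iv_i^\top,\qquad\sigma_1\ge\dots\ge\sigma_m>0,\qquad Au_i=\nu_iu_i,\qquad\nu_i=1/h(\sigma_i).\tag{8}$$
Call such matrices *stationary*. Two stationary matrices with the same singular values lie in the same orbit. By (F3), each bounded set meets only finitely many stationary orbits. These orbits are compact and disjoint, and $X_t\to0$, so the trajectory approaches exactly one of them.

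**Step 3: if $h(0)=\infty$, collapse has measure zero.** Consider a bounded trajectory in $\mathcal D$ with $\sigma_k(P_t)\to0$. We claim that $\eta(P_t)\ge\mu_k$ for all $t$. Otherwise, Lemma 1 gives some $d>0$ with $\rho(P_t)\ge d$ from some time on. For large $t$, we would then have
$$\sigma_k(P_{t+1})\ge\alpha d\,h(\sigma_k(P_t))\,\sigma_k(P_t)\ge\sigma_k(P_t)>0,$$
a contradiction.

The operator $J$ has the same spectrum as $(DZ)^{1/2}A(DZ)^{1/2}$. Test the latter on $wv_k^\top$, where $w\perp\operatorname{col}P$ is a unit vector with $w^\top Aw=\eta$. By (7), this gives $\lambda_{\max}(J)\ge\eta\,h(\sigma_k)$. Hence there is $\epsilon_0>0$ such that
$$\det DT(P)\ge(1-\alpha)^{nk-1}\alpha\mu_kh(\sigma_k)\ge2$$
whenever $\eta(P)\ge\mu_k$ and $0<\sigma_k\le\epsilon_0$.

Let $S_M$ be the Borel set of points whose entire trajectory satisfies these two conditions and $\sigma_1\le M$. Then $T(S_M)\subset S_M$. Injectivity and the change of variables formula give
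$$\operatorname{vol}(S_M)\ge\operatorname{vol}(T(S_M))\ge2\operatorname{vol}(S_M).$$
Since $S_M$ is bounded, it is null. Every bounded collapsing trajectory starts in the null set $\bigcup_{M,t\in\mathbb N}T^{-t}(S_M)$.

**Step 4: the remaining limits.** Let $P_*\in\mathcal D$ be as in (8). Complete $(u_i)$ to an orthonormal eigenbasis of $A$ with eigenvalues $\nu_j$, complete $(v_i)$ to an orthonormal basis, and set $\sigma_i=0$ for $m<i\le k$. By (7), $J$ splits into the following blocks.

- (E1) For $j>m$ and $i\le k$, the vector $u_jv_i^\top$ has eigenvalue $\nu_jh(\sigma_i)$.
- (E2) For $i\le m$, the vector $u_iv_i^\top$ has eigenvalue $\nu_is'(\sigma_i)=1+\sigma_ih'(\sigma_i)/h(\sigma_i)$.
- (E3) For $j\le m<i\le k$, the vector $u_jv_i^\top$ has eigenvalue $\nu_jh(\sigma_j)=1$.
- (E4) For $i<j\le m$, the plane spanned by $u_iv_j^\top$ and $u_jv_i^\top$ is invariant.

In (E4), the rotation direction $\sigma_iu_iv_j^\top-\sigma_ju_jv_i^\top$ is tangent to the orbit and has eigenvalue $1$. The other eigenvalue $\chi_{ij}$ therefore equals the determinant of the block. If $\sigma_i=\sigma_j$, it is the value in (E2). Otherwise, using $\nu_i=\sigma_i/s_i$,
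$$\chi_{ij}=\nu_i\nu_j\frac{s_i^2-s_j^2}{\sigma_i^2-\sigma_j^2}=\frac{\sinh\log(s_i/s_j)}{\sinh\log(\sigma_i/\sigma_j)}.\tag{9}$$

There are countably many stationary orbits. By Lemma 3 and Step 1, only a null set of initializations approaches an orbit at which $J$ has an eigenvalue greater than $1$. At any other orbit:

- (E1) with $i\le m$ gives $\nu_j\le\nu_i$ for all $i\le m<j$.
- For $i<j\le m$, we have $\nu_i\ge\nu_j$. This is immediate if $\sigma_i=\sigma_j$. Otherwise $\chi_{ij}\le1$ gives $s_i/s_j\le\sigma_i/\sigma_j$, which is the same inequality.
- (E2) gives $h'(\sigma_i)\le0$ for $i\le m$.

The first two facts imply $\nu_i=\mu_i$ for $i\le m$. If $m<k$, then (E1) with $i>m$ gives $\mu_{m+1}h(0)\le1$. This proves (a).

If $h$ is strictly decreasing, then $\mu_ih(\sigma_i^*)=1$ implies $\mu_ih(0)>1$ for $i\le m$. Together with (a), this proves (b).

**Step 5: the rate.** Under the assumptions of (c), there are no blocks (E3). The eigenvalues in (E1) are at most $\mu_{k+1}/\mu_k$, and those in (E2) are at most $1-\kappa$. Integrating $d\log s/d\log\sigma\le1-\kappa$ gives
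$$0\le\log(s_i/s_j)\le(1-\kappa)\log(\sigma_i/\sigma_j).$$
By (9) and convexity of $\sinh$ on $[0,\infty)$, we get $\chi_{ij}\le1-\kappa$. The remaining eigenvalues equal $1$ and belong to directions tangent to the orbit. Part 2 of Lemma 3 proves (c). ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* On $\mathcal O$, we have $s_i^*=\sigma_i^*/\mu_i$. The matrices $C_p,C_z,C_+$ have eigenvectors $v_1,\dots,v_m$, with eigenvalues $\mu_i^2(s_i^*)^2$, $(s_i^*)^2$ and $\mu_i(s_i^*)^2$, and they vanish on the orthogonal complement. All three sequences are nonincreasing by (F1). Lemma 2 with $c_i=\mu_i^2$ gives the rank comparison. Since $\mathcal O\subset\mathcal D$, the map $Z$ is continuous near $\mathcal O$, so these statements hold asymptotically along the trajectory. ∎

*Corollary 2.* If $h(0)=\infty$, Theorem 2(a) gives $m=k$. Otherwise $h$ is bounded. Take uniform data on $n$ points, and let the augmentation keep a point with probability $\epsilon$ and otherwise resample it uniformly. Then $\mu_2=\dots=\mu_n=\epsilon^2$. If $\epsilon^2\sup h<1$, the equation $\mu_ih(\sigma)=1$ has no solution for $i\ge2$, so $m\le1$.

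For part 2, apply Lemma 2 with $a_i=\mu_i^2$ and $c_i=(s_i^*)^2$, where $c_i=0$ for $i>m$. Whitening has $m=k$ and $c_i=1$. ∎

### A.5 Proof of Theorem 3

Let $t_1,t_2,t_3$ be the three terms in (4). Interlacing gives $\eta\ge\mu_{k+1}$, so $\Delta\ge d>0$. By (2) and $s(1)=1$, we have $\sigma_1(P_t)\le1$ for all $t$. Hence $h(\sigma_i)\ge1$ and $R\preceq I/\alpha$, so (5) gives
$$\lambda_j\big(A_\perp(T(P))\big)\le\lambda_j(A_\perp-\alpha GG^\top).\tag{10}$$

**Phase 1: $\eta$ moves away from $\mu_k$.** As in Temple's inequality, start from $(A-\mu_kI)(A-\mu_{k+1}I)\succeq0$. Compressing this by $U_\perp$ gives
$$A_\perp-\alpha GG^\top\preceq\varphi(A_\perp),\qquad\varphi(x)=x+\alpha(x-\mu_k)(x-\mu_{k+1}).$$
For $\eta\in[\mu_{k+1},\mu_k)$, we have
$$\varphi(\eta)-\mu_{k+1}=(\eta-\mu_{k+1})\big(1-\alpha(\mu_k-\eta)\big),\qquad \mu_k-\varphi(\eta)=(\mu_k-\eta)\big(1+\alpha(\eta-\mu_{k+1})\big).$$
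The function $\varphi$ is convex, $\varphi(0)\le\mu_{k+1}\le\varphi(\eta)$, and the spectrum of $A_\perp$ lies in $[0,\eta]$. Thus $\eta_{t+1}\le\varphi(\eta_t)$.

Since $(1-a)/(1+b)\le1/(1+a+b)$ for $a,b\ge0$, the ratio $(\eta_t-\mu_{k+1})/(\mu_k-\eta_t)$ is divided by at least $1+\alpha\Delta\ge e^{\alpha\Delta/2}$ at each step. It starts below $\Delta/d$, so it is at most $1$ for $t\ge t_1$. Equivalently, $\mu_k-\eta_t\ge\Delta/2$.

**Phase 2: $\rho$ approaches $\mu_k$.** Let $e_1,\dots,e_k$ be leading orthonormal eigenvectors of $A$, and put $\delta_t=\sum_{i\le k}\mu_i-\operatorname{tr}B_t\in[0,k]$. As in the Davis–Kahan argument,
$$(\mu_iI-A_\perp)U_\perp^\top e_i=GU^\top e_i.$$
Also $\operatorname{tr}B\ge\sum_{i\le k}\mu_i\|U^\top e_i\|^2$. For $t\ge t_1$, these facts give
$$\delta_t\le\sum_{i\le k}\|U_\perp^\top e_i\|^2\le4\Delta^{-2}\|G\|_F^2.$$
Sum (10) over $j$ and use $\operatorname{tr}B+\operatorname{tr}A_\perp=\operatorname{tr}A$. This yields
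$$\delta_{t+1}\le\delta_t-\alpha\|G\|_F^2\le(1-\alpha\Delta^2/4)\,\delta_t.$$
Interlacing gives $\rho_t\ge\mu_k-\delta_t$. For $t\ge t_1+t_2$, we obtain $\rho_t\ge\mu_k(1-\gamma\varepsilon/4)\ge\mu_ke^{-\gamma\varepsilon/2}$.

**Phase 3: the smallest singular value recovers.** By (2) and the weighted AM–GM inequality,
$$\sigma_k'\ge(1-\alpha)\sigma_k+\alpha\rho\,\sigma_k^{1-\gamma}\ge\rho^\alpha\sigma_k^{1-\alpha\gamma}.$$
Thus $\ell_t=\log(1/\sigma_k(P_t))$ satisfies $\ell_{t+1}\le(1-\alpha\gamma)\ell_t+\alpha\log(1/\rho_t)$. Lemma 1 gives $\rho_t\ge d$ at all times, so $\ell_t\le L$. Restarting the recursion at $t_1+t_2$ gives
$$\ell_t\le\gamma^{-1}\log(1/\mu_k)+\varepsilon\qquad\text{for }t\ge t_1+t_2+t_3.$$

To pass to effective rank, put $\Phi(\theta)=\log\big(\frac1k\sum_i\sigma_i^{2\theta}\big)$. Its second derivative is the variance of a variable with values in $[-2\ell_t,0]$, so $\Phi''\le\ell_t^2$. Therefore
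$$\log k-H(\sigma^2)=\Phi'(1)-\Phi(1)=\int_0^1\theta\,\Phi''(\theta)\,d\theta\le\ell_t^2/2.$$

**Gaussian initialization.** Let $\Xi$ be the Gaussian matrix and $E=(e_1,\dots,e_k)$. The distance from each row of $E^\top\Xi$ to the span of the other rows is distributed as $|N(0,1)|$. With probability at least $1-\xi$, all $k$ distances exceed $\xi/k$, and then $\|(E^\top\Xi)^{-1}\|_F^2\le k^3/\xi^2$. By Markov's inequality, $\|\Xi\|_F^2\le nk/\xi$ with probability at least $1-\xi$.

On both events, $\sigma_k(P_0)^2\ge c$ and $\sigma_{\min}(E^\top U)^2\ge c$. Every unit vector $w\perp\operatorname{col}P_0$ then has $\|E^\top w\|^2\le1-c$, so
$$w^\top Aw\le\mu_1-c(\mu_1-\mu_{k+1})\le\mu_1-c\Delta.$$
This gives the bound on $d$. ∎

### A.6 Proof of Theorem 4

Define
$$\Lambda(P)=\sum_i\int_0^{\sigma_i}\frac{r}{h(r)}\,dr-\tfrac12\langle P,AP\rangle,\qquad\text{so that}\qquad\nabla\Lambda(P)=P\,h(C^{1/2})^{-1}-AP.$$
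In the coordinate $P=K^{1/2}\Theta$, the gradient flow is
$$\dot P=K\big[AP\,b(C^{1/2})-P\,a(C^{1/2})\big]a(C^{1/2})=-K\,\nabla\Lambda(P)\,(ab)(C^{1/2}).$$
The differentiation argument of Step 1 shows that this vector field and $\nabla\Lambda$ are $C^1$.

The function $\Lambda$ is coercive because $\limsup h<1$ and $A\preceq I$. It decreases strictly along the flow except at its critical points, which are exactly the stationary matrices (8). All trajectories are therefore bounded. By LaSalle's principle and (F3), each approaches one stationary orbit. Since the positive eigenvalues of $A$ are simple, these orbits are already orbits of right multiplication by $O(k)$, and the flow is equivariant under this group.

At a stationary point, the linearized flow is $-\mathcal K\,\nabla^2\Lambda$, where $\mathcal KX=KX(ab)(C^{1/2})$. Differentiating the identity $AZ(P)-P=-\nabla\Lambda(P)\,h(C^{1/2})$ at the same point gives $J-I=-\mathcal H\,\nabla^2\Lambda$, where $\mathcal HX=Xh(C^{1/2})$. Both $\mathcal K$ and $\mathcal H$ are positive definite. By Sylvester's law of inertia, the linearized flow has a positive eigenvalue exactly when $J$ has an eigenvalue greater than $1$.

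The time-one map of the flow is an equivariant $C^1$ local diffeomorphism. By Lemma 3, only a null set of initializations approaches an orbit with such an eigenvalue. The classification of the remaining orbits in Step 4 uses only (7) and (8), which do not require (F1). It therefore gives (a) and (b). ∎
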